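\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}

\title[Distribution functions under band perturbations]{The eigenvalue distribution function of a diagonal matrix perturbed by a band random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benaych-Georges and Enriquez found the first order term, tested against resolvents, of the limiting spectral law of a diagonal matrix perturbed by a random matrix with a variance profile of small size $\eps$. Under their hypotheses, we prove that the expansion holds for the distribution function, almost everywhere and in $L^1$. For Dini continuous profiles, it holds almost everywhere for every bounded diagonal profile, with no regularity of its spectral law. In both cases it also holds in probability, at almost every point, for suitably discretized or randomly sampled $n\times n$ matrices with $2+\delta$ bounded moments, whenever $1/n\ll\eps\ll1$. This lower bound on $\eps$ is optimal.
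\end{abstract}
\maketitle

\section{Perturbation of the distribution function of a large diagonal matrix}

Let $D_n$ be a real diagonal matrix, let $X_n$ be a Hermitian or real symmetric random matrix with independent entries and a variance profile, and set
$$D_n^\eps=D_n+\sqrt{\eps/n}\,X_n.$$
The main theorem of \cite{BE} expands the limiting spectral law of $D_n^\eps$ to first order in $\eps$, against the test functions $t\mapsto(z-t)^{-1}$. We prove the expansion for the distribution function itself. We do so under the hypotheses of \cite{BE}, then for an arbitrary unperturbed law when the profile is Dini continuous, and finally for finite matrices with $n\eps\to\infty$.

The proof magnifies the spectrum by $1/\eps$ around a point. At a large fixed height in the magnified half-plane, the self-consistent equation is stable without any lower bound on the profile, and its limit can be solved explicitly. A Tauberian argument carries this information down to the real axis.

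\medskip
Let $f:[0,1]\to\R$ be bounded and measurable, and let $\sigma:[0,1]^2\to[0,1]$ be symmetric and measurable. (Any bounded profile reduces to this case by rescaling $\eps$.) By \cite[Th.~2.1]{AEK}, for $z\in\C^+$ the equation
\begin{equation}\label{qve}
C_\eps(x,z)=\frac1{z-f(x)-\eps\int_0^1\sigma^2(x,y)C_\eps(y,z)\ud y}
\end{equation}
has a unique bounded solution with values in $\C^-$. It is analytic in $z$, and $\int_0^1C_\eps(x,z)\ud x$ is the Cauchy transform of a probability measure $\mu_\eps$ supported in $\{|t|\le\|f\|_\infty+2\sqrt\eps\}$. In the setting of \cite{BE}, $\mu_\eps$ is the limiting spectral law of $D_n^\eps$, by \cite{Sh}. The measure $\mu=\mu_0$ is the law of $f$.

Let $N_\eps$ be the distribution function of $\mu_\eps$, and let $\rho=N_0'$, which exists almost everywhere. Put
\begin{equation}\label{defF}
Q_\eps=\frac{N_\eps-N_0}{\eps},\qquad
F(s)=\lim_{v\downarrow0}\frac1{2\pi}\,\Im\iint\frac{\sigma^2(x,y)\ud x\ud y}{(f(x)-s-\ii v)(f(y)-s-\ii v)},
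\end{equation}
where the limit exists. We write $H[g](s)=\operatorname{p.v.}\int\frac{g(t)}{s-t}\ud t$, and $\MM$ for the centered Hardy--Littlewood maximal operator.

We use either of two hypotheses on $(f,\sigma)$. The first is (d)--(f) of \cite{BE}. The second asks nothing of $\mu$.
\begin{enumerate}
\item[(A)] $\mu$ has density $\rho$, and $\sigma^2(x,y)=\tau(f(x),f(y))$ for a symmetric Borel function $\tau$. There are $\delta,\alpha,C>0$ such that, for almost all $s$,
$$|\tau(s,t)\rho(t)-\tau(s,s)\rho(s)|\le C|t-s|^\alpha\qquad\text{whenever }|t-s|\le\delta.$$
In this case we set $J=\R$.
\item[(B)] $J$ is an open interval, possibly $\R$. On $f^{-1}(J)\times f^{-1}(J)$, the profile $\sigma^2$ coincides with a function $k$ on $[0,1]^2$ whose modulus of continuity satisfies $\int_0^1\omega(r)\ud r/r<\infty$.
\end{enumerate}

For the matrices $D_n=\diag(a_n(1),\dots,a_n(n))$ and $X_n=[x_{ij}]$, we assume (a), and one of (b) and (b$'$). Condition (b) depends on a point $s$ and a sequence $\eps_n$.
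\begin{enumerate}
\item[(a)] The $x_{ij}$, $i\le j$, are independent and centered, with variances $\sigma_n^2(i,j)\le1$. For some $p_0\in(1,2]$, the moments $\E|x_{ij}|^{2p_0}$ are bounded uniformly in $n,i,j$.
\item[(b)] Write $f_n(x)=a_n(\lceil nx\rceil)$, $\sigma_n(x,y)=\sigma_n(\lceil nx\rceil,\lceil ny\rceil)$ and $z_n=s+\ii\eps_n$. Then $|f-z_n|\le C|f_n-z_n|$, and
$$\int_0^1\Big|\frac1{f_n-z_n}-\frac1{f-z_n}\Big|\ud x+\sup_x\int_0^1\frac{|\sigma_n^2-\sigma^2|(x,y)}{|f(y)-z_n|}\ud y\longrightarrow0.$$
\item[(b$'$)] $a_n(i)=f(\xi_i)$ and $\sigma_n(i,j)=\sigma(\xi_i,\xi_j)$ for $i\ne j$, where the $\xi_i$ are independent and uniform on $[0,1]$. Here (a) is assumed conditionally on $\xi$, with a deterministic moment bound.
\end{enumerate}
Let $N_n^\eps(s)$ be the proportion of eigenvalues of $D_n^\eps$ in $(-\infty,s]$.

\begin{Th}\label{main}
\begin{enumerate}
\item[(i)] Assume \textup{(A)}. Then $F(s)=-\rho(s)H[\tau(s,\cdot)\rho](s)$ almost everywhere, and
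$$Q_\eps\longrightarrow F\qquad(\eps\to0)$$
almost everywhere and in $L^1(\R)$. The convergence holds in $L^p(\R)$ if $\rho\in L^p$, $1\le p<\infty$. It is uniform on $\R$ if $\rho$ and $F$ have continuous versions.
\item[(ii)] Assume \textup{(B)}. Then, almost everywhere in $J$, $F$ exists and $Q_\eps\to F$. If $\mu$ has a density in $L^{2p}$, $1\le p<\infty$, the convergence holds in $L^p_{\rm loc}(J)$.
\item[(iii)] Assume \textup{(A)} or \textup{(B)}. The following holds for all $s\in J$ outside a null set depending only on $(f,\sigma)$. If $\eps_n\to0$, $n\eps_n\to\infty$, and the matrices satisfy \textup{(a)} and either \textup{(b)} or \textup{(b$'$)}, then for every $v\in\R$,
\begin{equation}\label{finite}
\frac{N_n^{\eps_n}(s+\eps_nv)-N_n^0(s)}{\eps_n}\longrightarrow F(s)+\rho(s)v\qquad\text{in probability.}
\end{equation}
\end{enumerate}
\end{Th}

\begin{rmq}
For Lipschitz $g$ we have $\int g\ud(\mu_\eps-\mu)=-\eps\int g'Q_\eps$. So (i) contains the theorem of \cite{BE}, and makes it uniform over all $1$-Lipschitz test functions. Part (iii) locates single eigenvalues: if $\rho(s)>0$, the eigenvalue of rank $nN_n^0(s)$ is moved by $-\eps_nF(s)/\rho(s)+o(\eps_n)$, in probability. Under (A) this is $\eps_nH[\tau(s,\cdot)\rho](s)+o(\eps_n)$. Thus the second order Rayleigh--Schr\"odinger formula remains true although the eigenvalue moves by many level spacings.
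\end{rmq}

\begin{rmq}
Remark 1 of \cite{BE} asks at which joint rate a deterministic limit appears. For the distribution function, the answer is $n\eps_n\to\infty$. Indeed, the left side of \eqref{finite} lies in $(n\eps_n)^{-1}\mathbb Z$. If $n\eps_n\to c<\infty$ along a subsequence, then \eqref{finite} with $v=0$ fails wherever $F(s)\notin c^{-1}\mathbb Z$ (read $F(s)\neq0$ if $c=0$). Section \ref{sharp} shows that the exponent $2p$ in (ii) is optimal, and that a modulus $|\log r|^{-a}$, which suffices for $a>1$, does not suffice for $a<1$.
\end{rmq}

\begin{rmq}
The closest earlier result is \cite[Th.~1]{BEM}. It treats the joint limit under (A), for entries with eight moments and compactly supported $C^6$ test functions. For these it reaches smaller $\eps_n$ and gives Gaussian fluctuations. Section 3.2 of that paper points out that the indicator functions used in its simulations, in the range corresponding to our $\eps_n\gg1/n$, are not of class $C^6$. Part (iii) covers them.

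For a constant profile, $\mu_\eps$ is a free convolution, analysed in \cite{Biane}. The local laws of \cite{LY,HL,CEH} then compare the spectrum of $D_n^\eps$ with a free convolution, with strong quantitative bounds, and \cite{HL,CEH} allow general $D_n$. They concern mean-field perturbations with all moments finite, at scales exceeding the level spacing by a power of $\log n$ or of $n$. Here the profile may be non-constant and may vanish, no logarithm is lost, and the first order term is identified for rough $\mu$. We obtain no rate, no fluctuation result and no pointwise expansion of the density. The Schur complement, martingale and Lindeberg replacement techniques in Step 6 are standard, as is the chaining in Step 5.
\end{rmq}

\noindent{\bf Proof of Theorem \ref{main}.} Inequalities between functions on $[0,1]$ are meant almost everywhere.

\subsection*{Step 1. Rescaling and an a priori bound}
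Given $(f,\sigma,s,\eps)$, set
$$u=\frac{f-s}\eps,\qquad\av\phi=\frac1\eps\int_0^1\phi(x)\ud x,\qquad S\phi(x)=\av{\sigma^2(x,\cdot)\phi}.$$
The operator $S$ is symmetric, preserves positivity, and satisfies $|S\phi|\le\av{|\phi|}$. For $t\in[0,1]$ and $w\in\C^+$, the function $m=m_t=-\eps C_{t\eps}(\cdot,s+\eps w)$ solves
\begin{equation}\label{m}
m=\frac1{u-w-tSm},\qquad\Im m>0.
\end{equation}
Write $r=m_0=1/(u-w)$. Let $\lambda_t$ be the image of $\mu_{t\eps}/\eps$ under $a\mapsto(a-s)/\eps$. Then
$$\av{m_t}=\int\frac{\ud\lambda_t(u)}{u-w},\qquad Q_\eps(s)=(\lambda_1-\lambda_0)((-\infty,0]).$$

For large $\Im w$, the right side of \eqref{m} is a contraction, in the sup norm, on bounded functions with nonnegative imaginary part. There $m$ is smooth in $(t,w)$, and is the limit of the iterates started at $r$. The iterates are analytic in $w$ and bounded by $1/\Im w$. By Vitali's theorem, they converge to $m$ for every $w\in\C^+$.

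For large $\Im w$, differentiation gives $(m^{-2}-tS)\partial_wm=1$ and $(m^{-2}-tS)\partial_tm=Sm$. By symmetry, $\partial_t\av m=\av{\partial_wm\,Sm}$. Hence $\av{m_1-m_0}=\frac12\partial_w\int_0^1\av{m_tSm_t}\ud t$, and this extends to $\C^+$ by analyticity.

From now on $w=\ii\eta$. Put
$$\chi_\eta(u)=\frac1\pi\arg\frac1{u-\ii\eta}=\frac12-\frac1\pi\arctan\frac u\eta.$$
Since $\pi\partial_\eta\chi_\eta=\Re(u-\ii\eta)^{-1}$, integration from $\eta=\infty$ gives
\begin{equation}\label{flux}
\int\chi_\eta\ud(\lambda_1-\lambda_0)=\frac1{2\pi}\int_0^1\Im\av{m_tSm_t}\ud t=\frac1\pi\int_0^1\av{\Im m_t\,\Re Sm_t}\ud t.
\end{equation}
The expansion of $\arctan$ at infinity shows that
\begin{equation}\label{tchi}
\tilde\chi_\eta:=\one_{(-\infty,0]}-2\chi_\eta+\chi_{2\eta}\qquad\text{satisfies}\qquad|\tilde\chi_\eta(u)|\le\frac{C\eta^3}{|u-\ii\eta|^3}.
\end{equation}

\begin{lem}\label{barrier}
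Call a bounded function $b\ge0$ a barrier at height $\eta$ if
$$b|r|\le\tfrac12\qquad\text{and}\qquad|Sr|+2S(|r|^2b)\le b.$$
Then, for all $t\in[0,1]$,
$$|Sm|\le b,\qquad|m|\le2|r|,\qquad\Im m\le|r|^2(\eta+2b).$$
If there are barriers at heights $\eta$ and $2\eta$, then $|Q_\eps(s)|$ is at most a universal constant times the sum of the two corresponding values of $\av{|r|^2(\eta+b)^2}$.
\end{lem}

\begin{proof}
Suppose $|S\phi|\le b$, as is the case for $\phi=r$. Then $\phi'=1/(u-w-tS\phi)$ satisfies $|\phi'|\le2|r|$ and $|\phi'-r|\le2|r|^2b$, so $|S\phi'|\le b$. These bounds pass to the limit of the iteration, and $\Im r=\eta|r|^2$. For the last claim, decompose $\one_{(-\infty,0]}$ by \eqref{tchi}. Use \eqref{flux} for $\chi_\eta$ and $\chi_{2\eta}$, and use $\int|\tilde\chi_\eta|\ud\lambda_t\le C\eta\av{\Im m_t}$.
\end{proof}

\subsection*{Step 2. A local criterion}
Consider a sequence $(f_n,\sigma_n,s_n,\eps_n)$ with $\eps_n\to0$. We omit $n$ from the notation of Step 1, and set
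$$h_n(x)=S\Big[\frac1{u-\ii}\Big](x)=\int_0^1\frac{\sigma_n^2(x,y)\ud y}{f_n(y)-s_n-\ii\eps_n},\qquad L_\eta=\log\frac{e|u-\ii\eta|}\eta\ge1.$$
We call the sets $\{|u|\le R\}$ \emph{windows}. The sequence is \emph{homogeneous} if there exist a constant $A\ge1$, a finite measure $\nu$ on a compact metric space $\Theta$, measurable maps $\theta_n:[0,1]\to\Theta$, and continuous functions $k:\Theta^2\to\R$ and $h:\Theta\to\C^+\cup\R$, such that:
\begin{enumerate}
\item[(H1)] for large $n$, $\av{\one_{|u|\le R}}\le AR$ for all $R\ge1$, and $|h_n|\le AL_1$;
\item[(H2)] $\av{\psi(\theta_n,u)}\to\iint\psi(\theta,u)\ud\nu(\theta)\ud u$ for all $\psi\in C_c(\Theta\times\R)$;
\item[(H3)] for each fixed $R$, with $I=\{|u|\le R\}$,
$$\av{\one_I|h_n-h(\theta_n)|}+\frac1{\eps_n^2}\iint_{I^2}|\sigma_n^2(x,y)-k(\theta_n(x),\theta_n(y))|\ud x\ud y\longrightarrow0.$$
\end{enumerate}
Its \emph{flux} is $\Phi=\int\Re h\ud\nu$.

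By (H1), $\av{\phi(|u|)}\le A(\phi(0)+\int_0^\infty\phi)$ for nonincreasing $\phi\ge0$. In particular $\av{|r|^2}\le CA/\eta$ for $\eta\ge1$. Also, (H2) extends to continuous $\psi=O((1+|u|)^{-3/2})$.

Write $\phi\approx\psi$ if $\av{\one_I\min(1,|\phi-\psi|)}\to0$ for every fixed window $I$. We use dominated convergence in this form: if $\phi\approx0$ and $|\phi|\le C(1+|u|)^{-3/2}$, then $\av{|\phi|}\to0$.

\begin{prop}\label{height}
For a homogeneous sequence there is $K\ge1$ such that, for each fixed $\eta\ge K$, there is a barrier $b\le C_\eta L_1$ for all large $n$, and
\begin{equation}\label{two}
\int\frac{\ud(\lambda_1-\lambda_0)(u)}{u-\ii\eta}\longrightarrow0,\qquad\int\chi_\eta\ud(\lambda_1-\lambda_0)\longrightarrow\Phi.
\end{equation}
\end{prop}

\begin{proof}
By (H1), $\av{|r-(u-\ii)^{-1}|}\le CA\log(e\eta)$. So $|Sr|\le b/2$ for $b=C_1\log(e|u-\ii\eta|)$, with $C_1$ depending only on $A$. Both $b|r|$ and $\av{|r|^2b}$ are $O(\log(e\eta)/\eta)$, so $b$ is a barrier for large $\eta$. Enlarge $K$ so that $K\ge2\|h\|_\infty$ and $4\av{|r|^2}\le\frac12$ for $\eta\ge K$.

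Fix $t$, and put
$$\tilde m=\frac1{u-w-th(\theta_n)},\qquad\psi(\theta,u)=\frac1{u-w-th(\theta)}-\frac1{u-\ii}.$$
Then $|\tilde m|\le2|r|$ and $|\psi|\le C/(1+u^2)$. Both poles of $\psi$ lie in $\C^+$, so $\int\psi(\theta,u)\ud u=0$ for each $\theta$. By (H2) and the uniform continuity of $k$,
$$\av{k(\theta',\theta_n)\psi(\theta_n,u)}\longrightarrow0\qquad\text{uniformly in }\theta'\in\Theta.$$
The region $|u|>R$ contributes $O(1/R)$ to such averages, and on windows (H3) lets us replace $k$ by $\sigma_n^2$. Hence $S[\psi(\theta_n,u)]\approx0$. Therefore
$$S\tilde m=h_n+S[\psi(\theta_n,u)]\approx h(\theta_n),\qquad|S\tilde m|\le CL_1.$$
Now $m-\tilde m=tm\tilde m\,(Sm-h(\theta_n))$, so
$$\av{|m-\tilde m|}\le\tfrac12\av{|m-\tilde m|}+4\av{|r|^2|S\tilde m-h(\theta_n)|}.$$
The last term tends to $0$. Thus $\av{|m-\tilde m|}\to0$ and $Sm\approx h(\theta_n)$.

By (H2), $\av{\tilde m-r}\to0$, again because both poles are in $\C^+$. With $t=1$, this proves the first limit. Next, Lemma \ref{barrier} gives $|\Im m\,\Re Sm|\le CL_1^2/(1+u^2)$, uniformly in $t$. Hence
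$$\av{\Im m\,\Re Sm}\longrightarrow\iint\Im\frac1{u-w-th(\theta)}\,\Re h(\theta)\ud u\ud\nu(\theta)=\pi\Phi,$$
boundedly in $t$. Identity \eqref{flux} gives the second limit.
\end{proof}

\begin{lem}\label{tauber}
Let $\lambda_0,\lambda_1$ be finite positive measures depending on $n$. Suppose that $\lambda_0\to c\ud u$ vaguely, that $\int(1+u^2)^{-1}\ud\lambda_0$ is bounded, and that \eqref{two} holds for all rational $\eta\ge K$. Then, for each $v$,
$$\lambda_1((-\infty,v])-\lambda_0((-\infty,0])\longrightarrow\Phi+cv.$$
\end{lem}

\begin{proof}
The imaginary part of the first limit in \eqref{two} shows that $\int(1+u^2)^{-1}\ud\lambda_1$ is bounded. So the real measures $\kappa_n=(\lambda_1-\lambda_0)/(1+u^2)$ have bounded total variation. Let $\kappa$ be a subsequential weak limit on $\R\cup\{\infty\}$, and put $\Psi(w)=\int\frac{1+uw}{u-w}\ud\kappa(u)$. We have
$$\frac{1+uw}{u-w}=\frac{1+u^2}{u-w}-u.$$
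Hence $\Psi(\ii\eta)=-\lim\int u\ud\kappa_n$ for all rational $\eta\ge K$. So the analytic function $\Psi$ is a real constant, and Stieltjes inversion gives $\kappa|_\R=0$. Thus $\lambda_1\to c\ud u$ vaguely.

The function $\tilde\chi_\eta$ is bounded, continuous off $0$, and $O(|u|^{-3})$. It follows that $\int\tilde\chi_\eta\ud(\lambda_1-\lambda_0)\to0$. By \eqref{tchi}, $(\lambda_1-\lambda_0)((-\infty,0])\to2\Phi-\Phi=\Phi$. Vague convergence of $\lambda_1$ accounts for the term $cv$.
\end{proof}

So \emph{$Q_{\eps_n}(s_n)$, computed for $(f_n,\sigma_n)$, tends to $\Phi$ along every homogeneous sequence.}

Call $s$ \emph{regular} if the sequences $(f,\sigma,s,\eps_n)$, $\eps_n\to0$, are all homogeneous with the same data and a single map $\theta_n=\theta$. We then write $h_\eps$ for $h_n$. At a regular point $\nu(\Theta)=\rho(s)$. The expression defining $F$ in \eqref{defF}, at $v=\eps$, equals $\frac1\pi\av{\Re h_\eps/(1+u^2)}$, which tends to $\Phi$ by (H1)--(H3). Hence
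\begin{equation}\label{reg}
\lim_{\eps\to0}Q_\eps(s)=F(s)=\Phi\qquad\text{at every regular point.}
\end{equation}

\subsection*{Step 3. Domination}
Let $\varphi(u)=\log^2(e|u-\ii|)/(1+u^2)$ and $\varphi_v=v^{-1}\varphi(\cdot/v)$. The function $\varphi$ is even, integrable, and decreasing on $[0,\infty)$. In particular $\varphi_v*\mu\le C\MM\mu$.

\begin{lem}\label{dom}
Let $U\subset[0,1]$ be measurable, $0<d\le1$ and $B\ge1$. Suppose that $|f-s|\ge d$ outside $U$, and that for almost all $x\in U$ and all $v>0$,
$$\Big|\int_0^1\frac{\sigma^2(x,y)\ud y}{f(y)-s-\ii v}\Big|\le B\log\frac{e|f(x)-s-\ii v|}v,\qquad\int_U\sigma^2(x,y)\one_{|f(y)-s|\le v}\ud y\le Bv.$$
Then, with constants depending only on $d$,
$$|Q_\eps(s)|\le C_dB\,(\varphi_{K_dB\eps}*\mu)(s).$$
If also $\MM\mu(s)<\infty$, then \textup{(H1)} holds for $\eps\le1$, with $A$ depending only on $B$, $d$ and $\MM\mu(s)$.
\end{lem}

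\begin{proof}
Take $b=2BL_\eta$ on $U$ and $b=2\av{|r|}$ on $U^c$. We have $L_\eta|r|\le1/\eta$ and $\av{|r|}\le1/(\eps\eta)$, while $|r|\le\eps/d$ on $U^c$. So $b|r|\le\max(2B,2/d)/\eta$.

On $U$ we have $|Sr|\le BL_\eta$. Since $|r|^2L_\eta$ decreases with $|u|$, the second hypothesis gives, on $U$,
$$S(|r|^2b)\le\frac{CB^2}\eta+\frac2{d^2\eta}.$$
On $U^c$, the bound $b|r|\le\frac12$ gives $|Sr|+2S(|r|^2b)\le2\av{|r|}=b$. Thus $b$ is a barrier for all $\eta\ge K_dB$.

By Cauchy--Schwarz, $\av{\one_{U^c}|r|^2b^2}\le4\eps d^{-2}\av{|r|}^2\le4d^{-2}\av{|r|^2}$. Therefore
$$\av{|r|^2(\eta+b)^2}\le C_d\,\eta^2\av{|r|^2L_\eta^2}=C_d\,\eta\,(\varphi_{\eta\eps}*\mu)(s).$$
Apply Lemma \ref{barrier} with $\eta=K_dB$, noting that $\varphi_{2v}\le2\varphi_v$.

The first half of (H1) follows from $\MM\mu(s)<\infty$. The second holds on $U$ by hypothesis. On $U^c$ we have $|u|\ge d/\eps$, so $|h_\eps|\le\av{|u-\ii|^{-1}}\le C\log(e/\eps)\le C'L_1$.
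\end{proof}

\subsection*{Step 4. Proof of (i)}
We may assume $\alpha<1$ and $\delta\le1$. Put $q_a(t)=\tau(a,t)\rho(t)$ and $\gamma(a)=\tau(a,a)\rho(a)$. For $\mu$-almost every $a$ we have $0\le q_a\le\rho$ almost everywhere. Integrating the inequality in (A) over $|t-a|\le\delta$ shows that $\gamma$ is bounded. So $q_a$ is uniformly bounded on that interval, and
$$\Gamma(a)=-H[q_a](a)+\ii\pi\gamma(a)$$
is bounded. Set $\Gamma=\gamma=0$ where $\rho=0$. For $z\in\C^+$ with $|z-a|\le3\delta/4$,
\begin{equation}\label{plem}
\Big|\int\frac{q_a(t)\ud t}{t-z}-\Gamma(a)\Big|\le C|z-a|^\alpha\log\frac{e|z-a|}{\Im z}.
\end{equation}
To see this, take $a=0$ and split $q_0$ into $\gamma(0)\one_{[-\delta,\delta]}$, $q_0\one_{|t|>\delta}$, and a remainder bounded by $C|t|^\alpha$. The transforms of the first two pieces are Lipschitz on the closed half-disc. The remainder contributes at most $C|z|\int|t|^{\alpha-1}|t-z|^{-1}\ud t$, which gives \eqref{plem} by scaling.

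Lemma \ref{dom} now applies with $U=\{|f-s|<\delta/2\}$, $d=\delta/2$, and $B$ independent of $s$. For its first hypothesis, use \eqref{plem} if $v\le\delta/4$ and the bound $1/v$ otherwise. The second follows from the local bound on $q_a$. Hence
\begin{equation}\label{domA}
|Q_\eps|\le C\,\varphi_{K\eps}*\rho.
\end{equation}

Let $s$ be a Lebesgue point of $\rho$ and $\Gamma$, with $\Im\Gamma(s)\ge0$. Take $\Theta$ to be one point, of mass $\rho(s)$. Then (H1) and (H2) hold. If $\rho(s)=0$, the mass of each window tends to $0$, and (H3) is trivial.

Otherwise take $h=\Gamma(s)$ and $k=\gamma(s)/\rho(s)$. On a window, \eqref{plem} gives $h_\eps=\Gamma\circ f+O(\eps^\alpha)$. For $a,t=s+O(\eps)$, we also have
$$|q_a(t)-k\rho(t)|\le C\eps^\alpha+|\gamma(a)-\gamma(s)|+k|\rho(t)-\rho(s)|.$$
Finally, for $\phi=\Gamma$ or $\gamma$,
$$\frac1\eps\int_{|a-s|\le R\eps}|\phi(a)-\phi(s)|\rho(a)\ud a\longrightarrow0,$$
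since $\phi$ is bounded and $s$ is a Lebesgue point of $\phi$ and $\rho$. These three facts give (H3). So almost every $s$ is regular, with flux $\rho(s)\Re\Gamma(s)$. By \eqref{reg}, we obtain the formula for $F$ and the almost everywhere convergence.

If $\rho\in L^p$, which is always true for $p=1$, the right side of \eqref{domA} converges in $L^p$. The generalized dominated convergence theorem then gives $Q_\eps\to F$ in $L^p$.

Suppose now that $\rho$ and $F$ are continuous, and let $s_n\to s$, $\eps_n\to0$. The sequence $(f,\sigma,s_n,\eps_n)$ satisfies (H1) and (H2). If $\rho(s)=0$, it is homogeneous with flux $0$, and $F(s)=0$ because $|F|\le C\rho$. If $\rho(s)>0$, the symmetry of $\tau(a,t)\rho(a)\rho(t)$ and (A) give
$$|\gamma(a)\rho(a)-\gamma(t)\rho(t)|\le C|a-t|^\alpha$$
for almost all $a,t$ near $s$. So $\Gamma=F/\rho+\ii\pi\gamma$ has a continuous version near $s$, and (H3) follows as before. In both cases $Q_{\eps_n}(s_n)\to F(s)$. For $\eps\le1$ all the $Q_\eps$ vanish outside a fixed compact set, so the convergence is uniform.

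\subsection*{Step 5. Proof of (ii)}
Let $H^*$ be the maximal truncated Hilbert transform. We use the exponential good-$\lambda$ inequality of Hunt \cite{Hunt} and Buckley \cite{Buck}: for $g\in L^1\cap L^\infty$ and $a,\vartheta>0$,
\begin{equation}\label{good}
|\{H^*g>2a,\ \MM g\le\vartheta a\}|\le Ce^{-c/\vartheta}\,|\{H^*g>a\}|.
\end{equation}
We also use the classical weak $(1,1)$ and strong $(q,q)$ bounds for $H^*$ and $\MM$.

\begin{lem}\label{max}
Let $N\ge2$, let $\phi_1,\dots,\phi_N$ be real measurable functions bounded by $1$, and set
$$T(s)=\max_{l\le N}\ \sup_{v>0}\Big|\int\frac{\phi_l(t)\ud\mu(t)}{t-s-\ii v}\Big|.$$
If $E$ is a bounded measurable set on which $\MM\mu$ is bounded, then $\int_ET\le C_{E,\mu}\log N$. If $\mu$ has a density $\rho\in L^q$, $1<q<\infty$, then $\|T\|_q\le C_q\|\rho\|_q\log N$.
\end{lem}

\begin{proof}
Let $g_l$ be the Poisson integral of $\phi_l\mu$ at height $v_0>0$. Then $\|g_l\|_1\le1$. Also $\MM g_l\le\MM\mu$, because a convolution of symmetric decreasing kernels is symmetric decreasing. In the definition of $T$, the supremum over $v>v_0$ is at most $H^*g_l+C\MM g_l$. By monotone convergence, it suffices to bound $T'=\max_lH^*g_l$ uniformly in $v_0$. Summing \eqref{good} over $l$ gives
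$$|\{T'>2a,\ \MM\mu\le\vartheta a\}|\le CNe^{-c/\vartheta}\max_l|\{H^*g_l>a\}|.$$

If $\MM\mu\le a_0$ on $E$, take $\vartheta=a_0/a$. Then $|E\cap\{T'>2a\}|\le CNe^{-ca/a_0}/a$. Use this for $a\ge(a_0/c)\log N$, use the bound $|E|$ for smaller $a$, and integrate in $a$. This proves the first claim.

For the second, choose $\vartheta=c_q/\log N$ so that $CNe^{-c/\vartheta}\le2^{-q-1}$. Integration against $qa^{q-1}\ud a$ gives
$$2^{-q}\|T'\|_q^q\le2^{-q-1}\|T'\|_q^q+\vartheta^{-q}\|\MM\rho\|_q^q.$$
Since $\|T'\|_q<\infty$, the claim follows.
\end{proof}

Put $U=f^{-1}(J)$. Replacing $k$ by its positive part, we may assume $k\ge0$. For $j\ge0$, let $I_jk$ be the piecewise linear interpolation of $k$ in its first variable, on the grid of mesh $2^{-2^j}$. These grids are nested. Set $k_0=I_0k$ and $k_j=I_jk-I_{j-1}k$. Then $k=\sum k_j$ uniformly, and $\|k_j\|_\infty\le2\omega(2^{-2^{j-1}})$ for $j\ge1$. The Dini condition therefore gives $\sum_j2^j\|k_j\|_\infty<\infty$. Define
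$$c_j(x,z)=\int_U\frac{k_j(x,y)\ud y}{f(y)-z},\qquad T_j(s)=\sup_{x,\ v>0}|c_j(x,s+\ii v)|,\qquad T=\sum_jT_j.$$
The supremum over $x$ is attained at one of $2^{2^j}+1$ nodes. At each node, $c_j$ is the Cauchy integral of a measure $\phi\mu$ with $|\phi|\le\|k_j\|_\infty$. By Lemma \ref{max}, $T$ is finite almost everywhere, and $T\in L^q$ if $\mu$ has a density in $L^q$, $1<q<\infty$.

Cauchy integrals of finite measures have finite vertical limits almost everywhere. So for almost every $s$, the sum $\sum_jc_j(x,s+\ii v)$ converges as $v\downarrow0$, uniformly in $x$, to a continuous function $c(x,s)$. Its imaginary part is nonnegative, since $k\ge0$.

Let $s\in J$ be such a point, with $T(s)$ and $\MM\mu(s)$ finite. Lemma \ref{dom} applies with
$$d=\min(1,\operatorname{dist}(s,J^c)),\qquad B=T(s)+2\MM\mu(s)+1/d.$$
It gives (H1), and the maximal inequality
\begin{equation}\label{domB}
\sup_{\eps>0}|Q_\eps(s)|\le C_d\,\big(1+T(s)+\MM\mu(s)\big)\,\MM\mu(s).
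\end{equation}

Let $\Theta$ be the product of $[0,1]$ with the unit ball of real $L^2[0,1]$ in its weak topology. This space is compact and metrizable. Put $\theta(x)=(x,\sigma^2(x,\cdot))$ and
$$h(x,\phi)=c(x,s)+\int_{U^c}\frac{\phi(y)\ud y}{f(y)-s},$$
and regard $k$ as a function of the first coordinates. Both $h$ and $k$ are continuous. We have $h_\eps\to h\circ\theta$ uniformly on $U$, and each window lies in $U$ for small $\eps$. This proves (H3).

For $\psi\in C(\Theta)$, the function $s\mapsto\int_{\{f\le s\}}\psi(\theta(x))\ud x$ has bounded variation. At almost every $s$ it is differentiable for all $\psi$ in a countable dense set containing $1$, and hence for all $\psi$. The derivative is a positive linear functional $\nu$. This gives the limit in (H2) for the functions $\psi(\theta)\one_{(a,a']}(u)$, and (H2) follows by approximation.

Thus almost every $s\in J$ is regular, and \eqref{reg} applies. If $\mu$ has a density in $L^{2p}$, the right side of \eqref{domB} is in $L^p$ on compact subsets of $J$. Dominated convergence completes the proof of (ii).

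\subsection*{Step 6. Finite matrices}

\begin{prop}\label{rm}
Let $f_n,\sigma_n$ be the step functions associated with deterministic $a_n(i)$ and $\sigma_n(i,j)$. Assume \textup{(a)}, that $M:=n\eps_n\to\infty$, and that $(f_n,\sigma_n,s,\eps_n)$ is homogeneous. Then the left side of \eqref{finite} tends to $\Phi+\nu(\Theta)v$ in probability.
\end{prop}

\begin{proof}
Step functions are identified with vectors, so that $\av\phi=M^{-1}\sum_i\phi_i$. Put
$$W=\diag(u)+\sqrt{t/M}\,X_n,\qquad G=(W-\ii\eta)^{-1},\qquad g_i=G_{ii},$$
with $\eta\ge K$ fixed. At $t=1$ we have $W=(D_n^{\eps_n}-s)/\eps_n$. Let $m$ solve \eqref{m} for $(f_n,\sigma_n)$. Let $b$ be the barrier of Proposition \ref{height}, so that $|m|\le2|r|$.

The estimates below are uniform in $t\in[0,1]$, and over all laws of the entries with the given variances and a given moment bound. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. We use the inequality $\E|\sum d_j|^q\le C\sum\E|d_j|^q$ for martingale differences and $1\le q\le2$ \cite{vBE}.

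\smallskip
\emph{The diagonal of the resolvent.} Let $W^{(i)}$ be $W$ with row and column $i$ removed, and let $G^{(i)}$ be its resolvent. Let $g^{(i)}$ be the diagonal of $G^{(i)}$, completed by $g^{(i)}_i=0$. Write $\E_i$ for expectation over row $i$. Schur's formula reads
\begin{equation}\label{schur}
\frac{m_i}{g_i}=1-m_ie_i,\qquad e_i=Z_i+t\big(S(g^{(i)}-m)\big)_i,
\end{equation}
where
$$Z_i=\frac tM\sum_{j,l\ne i}x_{ij}G^{(i)}_{jl}x_{li}-t(Sg^{(i)})_i-\sqrt{\frac tM}\,x_{ii},\qquad\E_iZ_i=0.$$
We have $g_j-g_j^{(i)}=G_{ji}G_{ij}/g_i$, and $\sum_j|G_{ij}|^2=\sum_j|G_{ji}|^2=\Im g_i/\eta$. Hence $\sum_j|g_j-g^{(i)}_j|\le1/\eta\le1$. With $\Delta=\av{|g-m|}+1/M$, it follows that
$$\av{|g^{(i)}-m|}\le\Delta,\qquad|e_i|\le|Z_i|+\Delta.$$

By \eqref{schur} and $|g_i|,|m_i|\le1/\eta$,
\begin{equation}\label{split}
|g_i-m_i|\le8|r_i|^2|e_i|+\frac2\eta\one_{|r_ie_i|>1/4}.
\end{equation}
By (H1), $\av{\one_{|r|\Delta>1/8}}\le8A\Delta$; the set in question is empty unless $8\Delta>\eta\ge1$. Averaging \eqref{split} therefore gives
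$$\Delta\le\frac1M+\frac{CA}\eta\Delta+8\av{|r|^2|Z|}+2\av{\one_{|rZ|>1/8}},$$
with $C$ universal. Enlarge $K$ so that $CA/K\le\frac12$. From here on, constants may depend on $\eta$.

Put $\zeta_p=\max_i\|Z_i\|_p$. For $1\le q<p$ the average $\av{|r|^{p/q}}$ is bounded. The inequalities of Minkowski and Markov then give
\begin{equation}\label{Dq}
\|\Delta\|_q\le C\big(M^{-1}+\zeta_p+\zeta_p^{p/q}\big).
\end{equation}

Conversely,
$$\sum_{j,l}|G^{(i)}_{jl}|^2=\frac M\eta\av{\Im g^{(i)}}\le CM(1+\Delta),\qquad\sum_j|g_j^{(i)}|^{p_0}\le CM(1+\Delta).$$
The second bound uses $\av{|m|^{p_0}}\le C$ and $|g^{(i)}-m|\le2$. Estimate the terms $j\ne l$ of $Z_i$, and $x_{ii}$, in $L^2$. Estimate the centered terms $j=l$ by \cite{vBE}. Since $p_0\le2$, we get
\begin{equation}\label{Z}
\E_i|Z_i|^{p_0}\le CM^{1-p_0}(1+\Delta).
\end{equation}
Together, \eqref{Dq} and \eqref{Z} give $\E\Delta\le o(1)(1+\E\Delta)$. As $\E\Delta$ is finite, it tends to $0$, and so does $\zeta_{p_0}$. Using \eqref{Dq} again,
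\begin{equation}\label{small}
\|\Delta\|_q+\max_i\|e_i\|_q\longrightarrow0\qquad(1\le q<p_0).
\end{equation}

\smallskip
\emph{Reduction to Gaussian entries.} Let $Y=M^{-1}\Tr\chi_\eta(W)$, and fix $q\in(1,p_0)$. We have
$$\pi\Tr\chi_\eta(W)-\pi\Tr\chi_\eta(W^{(i)})=\arg g_i=\arg m_i-\arg(1-m_ie_i).$$
The first equality holds modulo $2\pi$ by Cramer's rule, and both sides lie in $(0,\pi)$ by interlacing. In the second, $\arg$ is the principal value. It satisfies, for all $\zeta\ne1$,
$$|\arg(1-\zeta)|\le C|\zeta|,\qquad|\arg(1-\zeta)+\Im\zeta|\le C|\zeta|^q.$$

Reveal the entries $(x_{ij})_{j\ge i}$ for $i=1,\dots,n$ in turn. The minor $W^{(i)}$ does not depend on the $i$th group. So the $i$th martingale increment of $Y$ has $L^q$ norm at most $CM^{-1}|m_i|\,\|e_i\|_q$. Hence
$$\E|Y-\E Y|^q\le CM^{1-q}\av{|m|^q}\max_i\|e_i\|_q^q\longrightarrow0.$$

Next replace these groups, one at a time, by independent Gaussian variables with the same variances, real on the diagonal and circular complex off it. The two matrices compared at step $i$ have the same minor $W^{(i)}$, and hence the same $\E e_i$. So this step changes $\E Y$ by at most $CM^{-1}|m_i|^q\sup\|e_i\|_q^q$, where the supremum runs over the intermediate laws. By \eqref{small}, the total change tends to $0$.

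\smallskip
\emph{Gaussian entries.} Now we may take $p_0=2$, so $\|\Delta\|_{3/2}\to0$. Given $W^{(i)}$, the variable $Z_i$ is a Gaussian polynomial of degree at most two. By equivalence of moments and \eqref{Z},
$$\E_i|Z_i|^3\le C\big((1+\Delta)/M\big)^{3/2}.$$
Thus $\zeta_3\to0$, and \eqref{Dq} gives $\|\Delta\|_2+\max_i\|e_i\|_2\to0$. By \eqref{split}, $\E|g_i-m_i|\le o(1)|r_i|^2$, uniformly in $i$. Since $|Sm|\le b\le CL_1$,
$$\E|\av{gSg}-\av{mSm}|\le2\,\E\av{b|g-m|}+\E\Delta^2\longrightarrow0.$$

Recall that $\chi_\eta=-\frac1\pi\Im\log(\cdot-\ii\eta)$. Gaussian integration by parts, with $\E x_{ij}x_{i'j'}=\sigma_n^2(i,j)\delta_{ij'}\delta_{ji'}$, gives
$$\frac{\mathrm d}{\mathrm dt}\E Y=-\frac1{2\pi M\sqrt{tM}}\,\Im\,\E\Tr(GX_n)=\frac1{2\pi}\,\Im\,\E\av{gSg}.$$
Comparing with \eqref{flux} and \eqref{two}, we obtain $\E Y|_{t=1}-Y|_{t=0}\to\Phi$.

\smallskip
Return to the original entries, at $t=1$. We have shown that $Y-\int\chi_\eta\ud\lambda_0\to\Phi$ in probability. By \eqref{small} and Proposition \ref{height}, $\av{g-r}\to0$ in probability. So \eqref{two} holds in probability when $\lambda_1$ is replaced by $M^{-1}$ times the eigenvalue counting measure of $W$. Every subsequence has a further subsequence along which this holds almost surely for all rational $\eta\ge K$. Lemma \ref{tauber} concludes the proof.
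\end{proof}

\subsection*{Step 7. Proof of (iii)}
By Steps 4 and 5, almost every $s\in J$ is regular. Fix such a point. By Proposition \ref{rm}, it suffices to transfer homogeneity to the step functions, with the same $\nu$, $k$ and $h$. Write $u=(f-s)/\eps_n$ and $u_n=(f_n-s)/\eps_n$.

\emph{Under} (b), keep $\theta_n=\theta$. The hypothesis gives
$$|u-\ii|\le C|u_n-\ii|,\qquad\Big\langle\Big|\frac1{u_n-\ii}-\frac1{u-\ii}\Big|\Big\rangle\to0,\qquad\|h_n-h_{\eps_n}\|_\infty\to0.$$
The first and third statements give (H1). The second gives (H2), because a compactly supported Lipschitz function of $u$ is a Lipschitz function of $1/(u-\ii)$. Each window for $u_n$ lies in a fixed window for $u$, on which $1/\eps_n\le C/|f-z_n|$. So (H3) follows from the third statement and the condition on $\sigma_n^2-\sigma^2$.

\emph{Under} (b$'$), let $\theta_n=\theta(\xi_i)$ on the $i$th cell. For $j\ge0$, the number of $i$ with $|u(\xi_i)|\le2^j$ is binomial, with mean at most $A2^jM$. By Chebyshev's inequality, it exceeds $2A2^jM$ with probability at most $1/(A2^jM)$. Summing over $j$, the first half of (H1) holds with constant $4A$, with probability tending to one.

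Given $\xi_i$, the number $h_n(i)$ is a diagonal term of size at most $1/M$, plus a sum of independent terms bounded by $1/M$. This sum has mean $(1-1/n)h_{\eps_n}(\xi_i)$ and variance at most $C/M$. By Bernstein's inequality, it deviates from its mean by more than $L_1(\xi_i)$ with probability at most $4e^{-cML_1(\xi_i)}$. The union bound over $i$ is
$$4M\av{e^{-cML_1}}\le CMe^{-cM}\longrightarrow0.$$
This gives the second half of (H1), with a larger constant and with probability tending to one.

The averages in (H2) have the same means as for $(f,\sigma)$, and variances $O(1/M)$. By the variance bound above, the expectation of the quantity in (H3) is at most its value for $(f,\sigma)$ plus $o(1)$.

Hence every subsequence has a further subsequence which is almost surely homogeneous; here we use a countable dense family in (H2) and integer $R$ in (H3). Apply Proposition \ref{rm} conditionally on $\xi$, and then bounded convergence. This proves Theorem \ref{main}.\hfill$\square$

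\section{Examples}

\subsection{The uniform and triangular distributions}
Take $a_n(i)=f(i/n)$ and $\sigma_n(i,j)=\sigma(i/n,j/n)$. Suppose that $\MM\mu(s)<\infty$, that $f$ is continuous and Lipschitz near $f^{-1}(s)$, and that $\sigma^2$ is H\"older continuous or the indicator of a band. Then (b) holds whenever $1/n\ll\eps_n\ll1$. Indeed, $f_n\to f$ uniformly, and $|f_n-f|\le C/n$ near $f^{-1}(s)$. So the first term in (b) is $O(1/(n\eps_n))+o(1)$. The second is $O(n^{-c}\log n)$ in the H\"older case and $O(1/(n\eps_n))$ for a band.

The first example of \cite{BE} is $f(x)=x$ and $\sigma^2=\one_{|x-y|\le\ell}$, with $\ell>0$. It does not satisfy (A), because $\rho$ jumps at $0$ and $1$. It satisfies (B), with $k=1$, on every interval of length $\ell$. Thus
$$Q_\eps(s)\longrightarrow\one_{(0,1)}(s)\log\frac{\ell\wedge(1-s)}{\ell\wedge s}$$
almost everywhere and in every $L^p(\R)$, $p<\infty$. Here $h_\eps$ is an explicit logarithm, and for $s\in(0,1)$ it tends to $F(s)+\ii\pi$ uniformly on windows. So every $s\in(0,1)$ is regular, and \eqref{finite} holds there.

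The second example has $\rho(s)=(1-|s|)_+$ and $\sigma=1$. It satisfies (A), and the function computed in \cite{BE},
$$F(s)=(1-|s|)\big\{(1-s)\log(1-s)-(1+s)\log(1+s)+2s\log|s|\big\}\one_{|s|<1},$$
is continuous. Hence $\|N_\eps-N_0-\eps F\|_\infty=o(\eps)$.

\subsection{A random potential with arbitrary law}
Give each site $i$ a uniform position $y_i\in[0,1]$ and a diagonal entry with any compactly supported law $\mu$, all independent. Let the variances be $k(y_i,y_j)$, where $k:[0,1]^2\to[0,1]$ is symmetric and Dini continuous.

The Hilbert curve maps $[0,1]$ onto $[0,1]^2$, preserves Lebesgue measure, and is H\"older continuous. Use its first coordinate for the position, and the quantile function of $\mu$ at its second coordinate for $f$. Then (B) holds with $J=\R$, and so does (b$'$). Under (a), \eqref{finite} therefore holds for almost every $s$ whenever $1/n\ll\eps_n\ll1$, with
$$F=-\Big(\iint k\Big)\,\rho\,H[\mu].$$
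The law $\mu$ may have a singular part, and $\rho$ may be nowhere continuous on its support. The case $k=1$ is the Rosenzweig--Porter model.

\subsection{Optimality of the hypotheses in (ii)}\label{sharp}
Take $\sigma=1$ and $\rho(s)=(1-a)s^{-a}$ on $(0,1)$, with $0<a<1$ and $a\ne\frac12$. Then
$$F(s)\sim(1-a)^2\pi\cot(\pi a)\,s^{-2a}\qquad(s\downarrow0).$$
Given $1\le q<2p$, choose $a$ between $1/(2p)$ and $1/q$. Then $\rho\in L^q$, but $F\notin L^p_{\rm loc}$. So the exponent $2p$ cannot be lowered.

Next let $f(x)=x$, $0<a<1$ and $\omega(r)=(\log(e^2/r))^{-a}$, a concave function on $(0,1]$. We show that \emph{there is a profile with modulus of continuity $O(\omega)$ for which $Q_\eps$ does not converge almost everywhere to a finite limit.}

Let $\mathcal X$ be the closure of the symmetric Lipschitz functions $[0,1]^2\to(0,1)$ in the norm
$$\|k\|_\infty+\sup_{P\ne P'}\frac{|k(P)-k(P')|}{\omega(|P-P'|_\infty)}.$$
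For $j\ge1$, let $E_j$ be the set of $\sigma^2\in\mathcal X$ such that
$$|\{s\in[0,1]:|Q_\eps(s)|>j\}|\le\tfrac12\qquad\text{for all }\eps\le1/j.$$
By the contraction property in Step 1, $\mu_\eps$ depends weakly continuously on $\sigma^2$. So $E_j$ is closed, by Fatou's lemma.

For a Lipschitz profile, the computation in Step 4 applies at each $s\in(0,1)$, and gives $Q_\eps(s)\to F(s)=\operatorname{p.v.}\int_0^1\sigma^2(s,t)\ud t/(t-s)$. Fix $a'\in(a,1)$, and add to such a profile, with values in $(0,1)$, the symmetric Lipschitz function
$$(\log\lambda)^{-a'}(\cos\lambda x-\cos\lambda y)\operatorname{sgn}(y-x).$$
Its norm is $O((\log\lambda)^{a-a'})$, which tends to $0$ as $\lambda\to\infty$. It changes $F(s)$ by $2(\log\lambda)^{1-a'}\cos\lambda s+o(1)$, uniformly on $[0.1,0.9]$. For large $\lambda$, the new $F$ satisfies $|F|>j$ on a subset of $[0,1]$ of measure greater than $\frac12$, so the new profile is not in $E_j$.

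Thus each $E_j$ is nowhere dense, and by Baire's theorem some profile lies in none of them. For this profile $Q_\eps$ has no finite limit in measure, and hence none almost everywhere.

\end{document}
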